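# Computing the Capacity of Binary Energy Harvesting Channels: A Unit Battery with Noise and Feedback, or Any Battery without Noise at High Harvesting Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the binary energy harvesting channel (BEHC) can be computed by convex optimization when the battery holds one unit and the channel is noiseless. In that case every received $1$ tells the decoder that the battery has been emptied. We treat two families in which no such output need exist. The first has a unit battery, any binary-input discrete memoryless channel with feedback, and any harvesting probability $0<\eta<1$. The second has a noiseless binary channel, any finite battery, and $1/2<\eta<1$. For each fixed channel in either family, we construct convex programs that determine the capacity within $\epsilon$. Their size, and for rational parameters their solution time, is polynomial in $1/\epsilon$, with a degree that depends on the channel. For the first family we also prove an explicit cardinality bound on the auxiliary random variable, provided that no output rules out the input $1$. In particular, the feedback capacity of the unit-battery BEHC over a noisy binary symmetric channel is exactly the value of a finite-dimensional Markov decision process.

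**Index Terms.** Cardinality bounds, channel capacity, channels with feedback, convex optimization, energy harvesting, finite-state channel.

## I. Introduction

An energy-harvesting (EH) transmitter pays for its symbols from a battery that is recharged at random. The encoder sees the battery level, the decoder does not, and the level depends on all earlier inputs. For the Gaussian channel, an unlimited battery is as good as an average power constraint [1], and the finite-battery capacity is known within a constant gap [2], [3]. General finite-battery channels have multi-letter formulas and computable bounds [3], [4], but these do not give an efficient way to reach a prescribed precision.

The case that is understood best is the noiseless BEHC with a unit battery. Tutuncuoglu, Ozel, Yener and Ulukus [5] reduced it to a memoryless timing channel. Shemuel, Sabag and Permuter [6] then bounded its capacity from both sides by convex programs with $O(N^2)$ constraints and a gap of $O(\log N/N)$. Both works rely on a renewal that the decoder can see: after a received $1$, the past is irrelevant.

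Noise or a second unit of storage can destroy this renewal. For noisy channels with feedback, [6] evaluates achievable rates using the Markov decision process (MDP) of [7] with a binary auxiliary random variable (RV). It identifies a cardinality bound on this RV as the missing ingredient for upper bounds. The general $n$-letter bounds in [7, Th. 3] contain a term of order $1/n$ and have size exponential in $n$. Their cost is therefore at least exponential in $1/\epsilon$.

In this work we reduce that cost to a polynomial for two families with i.i.d. Bernoulli$(\eta)$ arrivals, $0<\eta<1$:

- a unit battery with any binary-input discrete memoryless channel (DMC) and feedback;
- any finite battery with a noiseless binary channel, when $\eta>1/2$.

In the first family we also prove the cardinality bound, for every DMC in which no output rules out the input $1$. To our knowledge, the only channel in these families that was previously known to admit such a computation is the noiseless unit-battery BEHC.

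Our proofs replace the renewal of the channel by a property of optimal codes. The decoder holds a posterior over the battery distributions that correspond to the different codewords, and this posterior is in general infinite-dimensional. We show that optimality forces it back into one fixed finite-dimensional simplex, with probability bounded below in every window of fixed length. The reason is an approximate first-come, first-served rule: a codeword that has long been silent cannot keep waiting while codewords that have just emptied the battery transmit again.

Several tools are borrowed. These are Shannon strategies [8], dynamic programming over posteriors [7], [9], [10], the divergence form of the Kuhn–Tucker conditions [11], convex programs on $Q$-graphs [6], [12], [13], and interpolation on a grid of posteriors [14]. The auxiliary RV in our cardinality bound, the time since the last attempt to transmit, is the one introduced in [6].

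The results do not cover noisy channels without feedback, or larger batteries with noise. For noiseless channels with larger batteries they do not cover all $\eta\le1/2$. Our constants are large, and we report no numerical values.

Section II describes the model, and Section III states the results. Section IV formulates the convex programs. Section V contains the proofs, and Section VI concludes.

## II. Preliminaries and the Channel Model

### A. Notation

Logarithms are natural. We write $\bar p=1-p$, $[a:b]=\{a,\dots,b\}$, $0^m$ for a word of $m$ zeros, and $yz$ for concatenation. The binary entropy satisfies $H_2(x)\le x\ln(e/x)\le2\sqrt x$. Relative entropy is convex in its first argument and satisfies
$$D(\lambda P+\bar\lambda P'\|R)\ge\lambda D(P\|R)+\bar\lambda D(P'\|R)-H_2(\lambda).\tag{1}$$

### B. The Energy-Harvesting Communication Model

The battery has size $B\ge1$ and starts empty. The input $X_i\in\{0,1\}$ must satisfy $X_i\le S_{i-1}$, and
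$$S_i=\min\{S_{i-1}-X_i+E_i,\,B\},$$
where the $E_i$ are i.i.d. Bernoulli$(\eta)$ and $0<\eta<1$. The input passes through a DMC with rows $P_0\ne P_1$ on a finite alphabet $\mathcal Y$. We put $P_p=\bar pP_0+pP_1$ and discard outputs that never occur, so $P_\eta$ has full support.

The encoder knows the message, the battery levels so far, and the past outputs. The decoder sees only the outputs. The capacity is denoted by $C$. For the noiseless channel $Y=X$, feedback tells the encoder nothing, so $C$ is also the capacity without feedback.

### C. Beliefs and Ensembles

A *belief* is a distribution $\beta$ on $[0:B]$, and $\mathbf e_s$ is the point mass at $s$. Let $\beta_j$ be the law of $\min\{\mathrm{Bin}(j,\eta),B\}$, and put
$$\mathcal B_J=\{\beta_1,\dots,\beta_J\}.$$
A belief is *admissible* if $\beta(0)\le\bar\eta$, that is, if it stochastically dominates $\beta_1$. Every belief after the first slot is admissible.

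An *action* is a set $a\subseteq[1:B]$, and it sends $X=\mathbb 1\{S\in a\}$. Relative to a belief, it is *idle* if it almost surely sends $0$. It is an *attempt* if it almost surely sends $\mathbb 1\{S\ge1\}$. For $B\ge2$ there are other actions as well. We write $P(y|\beta,a)$ for the output probability and $\Phi(\beta,a,y)$ for the next belief given by Bayes' rule.

A *strategy* $\sigma$ of horizon $n$ assigns an action to each output word of length less than $n$. With an initial belief $\beta$, it induces a law $P_{\beta,\sigma}$ on $\mathcal Y^n$. Let $\mathcal P_\beta$ be the convex hull of these laws. We use two facts.

**(F1)** An encoder that uses past levels and private randomness still has its output law in $\mathcal P_\beta$. Indeed, drawing $X_i$ from its conditional law given $(S_{i-1},Y^{i-1})$ preserves the law of $(S_i,Y^i)$ by induction, as in [15]. The resulting rule is a mixture of strategies.

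**(F2)** If $\beta$ stochastically dominates $\beta'$, then $\mathcal P_{\beta'}\subseteq\mathcal P_\beta$. The encoder runs a virtual battery that starts no higher than the real one and receives the same arrivals. An arrival hidden by a full real battery is replaced by an independent coin.

A *prior* $\mu$ is a finitely supported distribution on beliefs, and it is admissible if all of them are. A prior concentrated on one belief is denoted by that belief. An *ensemble* is a joint law of $(\beta,\sigma)$ with $\beta\sim\mu$. Define
$$V_n(\mu)=\max I(\beta,\sigma;Y^n)=\max\sum_{i=1}^nI(\beta^{(i)},A_i;Y_i|Y^{i-1}),\tag{2}$$
where the maximum is over ensembles, and $\beta^{(i)},A_i$ are the belief and action in slot $i$. Randomized encoders cannot exceed $V_n(\mu)$, by (F1) and data processing.

A pair $(\beta,\sigma)$ is *active* at an output word $y$ if it has positive probability jointly with $y$. The *posterior* $\mu_y$ is the conditional law of the current belief given $y$. The continuation of an ensemble can be chosen separately after each output, so
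$$V_n(\mu)=\max_{P(a|\beta)}\{I(\beta,A;Y)+\mathbb E V_{n-1}(\mu_Y)\}.\tag{3}$$
Moreover, the continuation of an optimal ensemble after any word $y$ of positive probability is optimal for $\mu_y$.

By [7, Th. 1], a strongly connected finite-state channel with feedback and causal state information at the encoder has capacity $\lim\frac1n\max\sum_iI(A^i;Y_i|Y^{i-1})$. Here each $A_i$ is a map from states to inputs, chosen at random given $(A^{i-1},Y^{i-1})$. Our channel is strongly connected, since each level can be reached from every other. Hence $C=\lim V_n(\mathbf e_0)/n$.

**Lemma 1.** *Let $K=2B/\eta$. For every prior $\mu$:*

*(a) $V_n(\mathbf e_0)\le V_n(\mu)\le V_n(\mathbf e_B)\le V_n(\mathbf e_0)+K$, and $|V_n(\mu)-nC|\le K$.*

*(b) If $\beta\sim\mu$ has conditional law $\mu^Z$ given a finite RV $Z$, then*
$$\mathbb EV_n(\mu^Z)\le V_n(\mu)\le\mathbb EV_n(\mu^Z)+I(Z;\beta).$$

Fix an optimal ensemble with an admissible prior, and let $R$ be its output law. For a word $y$ of length $t$, define
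$$W_y(\beta)=\max_{P\in\mathcal P_\beta}D\big(P\,\|\,R(\cdot|y)\big)-(n-t)C,$$
where both laws are on the remaining $n-t$ outputs. Let $R_y$ be the conditional law of the next output alone.

**Lemma 2.** *There is $r_0>0$, depending only on the channel, such that the following hold at every word $y$.*

*(a) If $|y|<n$, then $R_y(y')\ge r_0$ for all $y'\in\mathcal Y$.*

*(b) $W_y$ is convex and nondecreasing in the stochastic order. Also $W_y\ge-K$, $W_y(\beta_1)\le K$, and*
$$W_y(\lambda\beta+\bar\lambda\beta')\ge\lambda W_y(\beta)+\bar\lambda W_y(\beta')-H_2(\lambda).\tag{4}$$

*(c) If $|y|<n$, then*
$$W_y(\beta)=\max_a\Big\{D\big(P(\cdot|\beta,a)\|R_y\big)-C+\sum_{y'}P(y'|\beta,a)W_{yy'}\big(\Phi(\beta,a,y')\big)\Big\},\tag{5}$$
*and every pair active at $y$ uses a maximizing action for its current belief.*

Both lemmas are proved in Appendix A. The expression in braces in (5) is the *value* of the action, and maximizing actions are called *optimal*.

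## III. Main Results

Let $\delta$ be the total variation distance between $P_0$ and $P_1$, and let $\mathcal Y_+=\{y:P_0(y)P_1(y)>0\}$. When $\mathcal Y_+\neq\emptyset$, put
$$w=\min_{x,\ y\in\mathcal Y_+}P_x(y),\qquad N=4\left\lceil\frac{65\ln(e/w)}{(\eta\delta)^4}\right\rceil.\tag{6}$$

**Theorem 1 (Cardinality Bound).** *Let $B=1$, and suppose that $P_1(y)>0$ whenever $P_0(y)>0$. Then the feedback capacity is*
$$C=\lim_{n\to\infty}\frac1n\max_{\{P(u_i|u_{i-1},y^{i-1})\}}\sum_{i=1}^nI(U_i,U_{i-1};Y_i|Y^{i-1}),\tag{7}$$
*where $U_i\in\{0,U_{i-1}+1\}\cap[0:N-1]$, $X_i=S_{i-1}\mathbb 1\{U_i=0\}$, $U_0=0$ and $S_0\sim\beta_1$.*

Expression (7) is the one that [7, Th. 4] formulates as an MDP for a fixed finite auxiliary alphabet. With $|\mathcal U|=N$, that MDP therefore gives the capacity itself. The theorem applies to every binary symmetric channel with crossover probability in $(0,1/2)$.

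The remaining results rest on the following property.

**Definition 1.** The channel is *$(J,L,\rho)$-returning*, where $\rho>0$, if the following holds for every optimal ensemble with an admissible prior and horizon at least $L$. With probability at least $\rho$, the posterior $\mu_{Y^t}$ is supported on $\mathcal B_J$ for some $t\in[1:L]$.

**Theorem 2 (Return Property).** *The channel is $(J,L,\rho)$-returning for some $J,L,\rho$ in each of the following cases.*

*(A) $B=1$, with any binary-input DMC and feedback.*

*(B) The channel is noiseless, $B$ is arbitrary, and $\bar\eta e^C<1$.*

*Under the assumptions of Theorem 1, it is $(N,N,1)$-returning.*

Since $C\le\ln2$, the condition in (B) holds for every $B$ when $\eta>1/2$.

**Theorem 3 (Convex Bounds).** *Let $\underline C(J,m,n)$ be the value of the convex program in Section IV. Then $\underline C(J,m,n)\le C$. If the channel is $(J,L,\rho)$-returning and $n\ge L$, then*
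$$C\le\underline C(J,m,n)+\frac Jm+K(1-\rho)^{\lfloor n/L\rfloor}.\tag{8}$$

**Corollary 1 (Polynomial-Time Computation).** *Fix a channel in case (A) or (B). Its capacity is determined within $\epsilon$ by a convex program of size polynomial in $1/\epsilon$. If $\eta,P_0,P_1$ are rational, it can be computed within $\epsilon$ in time polynomial in $1/\epsilon$.*

## IV. Convex Optimization Formulation

Let $\mathcal G$ be the set of priors on $\mathcal B_J$ whose probabilities are multiples of $1/m$. The $Q$-graph consists of one output tree for each $\pi\in\mathcal G$. Its nodes are the pairs $q=(\pi,y^t)$ with $0\le t<n$, and $qy$ denotes a child of $q$. After an output, probability may pass to the child, move to a root, or be discarded. Discarded probability restarts from the belief $\beta_1$.

There are three sets of nonnegative variables:

- $v(q,\beta,a)$ is the frequency of a node, belief and action. At depth $t$, $\beta$ ranges over the beliefs reachable from $\mathcal B_J$ in $t$ slots.
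- $z(q,y,\pi)$ is the probability moved to the root $\pi$.
- $h(q,y,\beta')$ is the probability discarded, where $\beta'$ is reachable in $t+1$ slots.

Variables outside these ranges are zero.

*1) Channel law.* For all $q,y,\beta'$,
$$\sum_{\beta,a:\,\Phi(\beta,a,y)=\beta'}v(q,\beta,a)P(y|\beta,a)=\sum_av(qy,\beta',a)+\sum_\pi z(q,y,\pi)\pi(\beta')+h(q,y,\beta').\tag{9}$$

*2) Stationarity at the roots.* For all $\pi,\beta$,
$$\sum_av((\pi,\emptyset),\beta,a)=\pi(\beta)\Big[\sum_{q,y}z(q,y,\pi)+\mathbb 1\{\pi=\beta_1\}\sum_{q,y,\beta'}h(q,y,\beta')\Big].\tag{10}$$

*3) Normalization.*
$$\sum_{q,\beta,a}v(q,\beta,a)=1.\tag{11}$$

> **Convex program.** $\underline C(J,m,n)$ is the maximum of $I(\beta,A;Y|Q)$ under the law $v(q,\beta,a)P(y|\beta,a)$, subject to (9)–(11).

The constraints are linear. The objective is $H(Y|Q)-H(Y|\beta,A)$, in which the first term is concave in $v$ and the second is linear. For a fixed channel and fixed $J$, the program has at most $(m+1)^{2J}e^{O(n)}$ variables and constraints.

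## V. Proofs of Main Results

In Sections V-A and V-B we fix an optimal ensemble with an admissible prior. All constants are independent of the ensemble, the prior and the horizon.

### A. Proof of Theorem 1 and Theorem 2(A)

Let $B=1$. Identify a belief with $p=\beta(1)$, and put $p^+=\eta+\bar\eta p$. The values of attempting and of idling are
$$W^{\rm a}_y(p)=D(P_p\|R_y)-C+\sum_{y'}P_p(y')W_{yy'}(\eta),$$
$$W^{\rm i}_y(p)=D(P_0\|R_y)-C+\sum_{y'}P_0(y')W_{yy'}(p^+).$$
They are convex and agree at $p=0$. The first step shows that a nearly full battery cannot idle while a less charged one attempts.

**Lemma 3 (Step 1).** *If, at the same word, attempting is optimal at $p>0$ and idling is optimal at $\tilde p>0$, then*
$$2\delta^2\eta(1-p)\le H_2(\tilde p)/\tilde p.$$

*Proof.* For a function $F$ on $[0,1]$, put
$$\Delta F(p)=\frac{pF(1)+\bar pF(0)-F(p)}p.$$
The operator $\Delta$ is linear, vanishes on affine functions, and is nonnegative on convex functions. Let $\iota(p)=I(X;Y)/p$ for $X\sim\text{Bernoulli}(p)$. Then $\Delta W_y^{\rm a}=\iota$. Differentiation and Pinsker's inequality give
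$$\iota'(p)=-D(P_0\|P_p)/p^2\le-2\delta^2.\tag{12}$$

Let $F$ be convex and $\tilde F(p)=F(p^+)$. Substituting
$$F(\eta)\le\frac\eta{p^+}F(p^+)+\Big(1-\frac\eta{p^+}\Big)F(0)$$
into the definition of $\Delta\tilde F$ gives $\Delta\tilde F(p)\le\Delta F(p^+)$.

We claim that $\Delta W_y\le\iota$ at every word. This holds at length $n$, where $W_y=0$. If it holds at all children of $y$, then
$$0\le\Delta W_y^{\rm i}(p)\le\iota(p^+)\le\iota(p).\tag{13}$$
One of $W_y^{\rm a},W_y^{\rm i}$ agrees with $W_y$ at both $0$ and $1$, and it lies below $W_y$. Hence $\Delta W_y\le\iota$, and the claim follows by induction.

Finally, put $\lambda=W_y^{\rm a}(1)-W_y^{\rm i}(1)$. Then
$$\frac{W_y^{\rm a}(p)-W_y^{\rm i}(p)}p=\lambda-\iota(p)+\Delta W_y^{\rm i}(p).$$
The hypotheses and (13) give $\iota(p)-\iota(p^+)\le\lambda\le\iota(\tilde p)$. Now use (12), $p^+-p=\eta(1-p)$, and $\iota(\tilde p)\le H_2(\tilde p)/\tilde p$. ∎

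**Lemma 4 (Step 2).** *Suppose $\mathcal Y_+\ne\emptyset$. Let $y$ be any word and $z\in\mathcal Y_+^N$. No pair active at $yz$ is idle in all $N$ slots of $z$.*

*Proof.* Suppose that such a pair exists, and put $T=N/4$ and $\Lambda=\ln(e/w)$. Number the last $T$ slots of $z$ by $t=1,\dots,T$. We show that attempts are rare in these slots, and then that this contradicts optimality.

*No active pair attempts twice in these slots.* The idle pair has $\tilde p\ge\eta$ and $1-\tilde p\le\bar\eta^{3T}$. A second attempt would be made with $1-p\ge\bar\eta^T$. Lemma 3 would then give $\eta^2\delta^2\le\bar\eta^{T/2}$. This is false, because $\bar\eta^{T/2}\le e^{-32/(\eta\delta)}$.

*Attempts are rare.* Condition on the outputs before slot $t$. Let $\alpha_t$ be the probability of an attempt in slot $t$, and let $f_t$ be the probability of no attempt in slots $1,\dots,t-1$. Let $b_t$ be the probability of an attempt in slot $t$ given its output as well.

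The likelihood ratio $\ell_t$ of that output, for attempting against idling, lies in $[w,1/w]$. Since nobody attempts twice,
$$f_{t+1}=\frac{f_t-\alpha_t}{1-\alpha_t+\alpha_t\ell_t},\qquad b_t=\frac{\alpha_t\ell_t}{1-\alpha_t+\alpha_t\ell_t}.$$
Put $g_t=f_t/(1-f_t+wf_t)\in[0,1/w]$. These identities give
$$f_t-f_{t+1}=b_t\Big(f_t+\frac{1-f_t}{\ell_t}\Big)\ge b_t\max\{f_t,w\},$$
$$g_t-g_{t+1}\ge\frac{\alpha_t}{1-f_t+wf_t}\ge\alpha_t\max\{g_t,1\}.$$
Consequently,
$$\sum_tb_t\le\int_0^1\frac{df}{\max\{f,w\}}=\Lambda,\qquad\sum_t\alpha_t\le\int_0^{1/w}\frac{dg}{\max\{g,1\}}=\Lambda.\tag{14}$$

*Rare attempts contradict optimality.* Let $V^{(t)}$ be the optimal remaining information (2) before slot $t$. Write $V$ for the value function with the horizon left after that slot. Let $\nu$ be the law of the next belief among the pairs that idle.

All idle pairs have the same output law. After any output, the posterior is therefore a mixture of $\nu$ and the prior $\beta_1$. The weight $b$ of the latter is the posterior probability of an attempt. By Lemma 1, the value of this mixture lies between
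$$V(\nu)-Kb\quad\text{and}\quad V(\nu)+Kb+H_2(b).$$
In this slot $\mathbb Eb=\alpha_t$, $I(\beta,A;Y)\le I(A;Y)+\alpha_t\ln2$, and $I(A;Y)+\mathbb EH_2(b)=H_2(\alpha_t)$. Thus (3) gives
$$V^{(t)}\le V(\nu)+H_2(\alpha_t)+2K\alpha_t,\qquad V^{(t+1)}\ge V(\nu)-Kb_t.$$
Summing over $t$, and using Lemma 1(a), (14) and $H_2(x)\le2\sqrt x$, we obtain
$$TC-2K\le V^{(1)}-V^{(T+1)}\le2\sqrt{T\Lambda}+3K\Lambda.$$
Since $\Lambda\ge1$, it follows that $T\le\Lambda\max\{16/C^2,\,10K/C\}$.

Independent equiprobable attempts give $C\ge\eta^2\delta^2/2$ by Pinsker's inequality, because each attempt succeeds with probability at least $\eta$. With $K=2/\eta$ we get $T\le64\Lambda/(\eta\delta)^4$, contradicting (6). ∎

*Proof of Theorem 1.* Under the assumption, an idle slot always produces an output in $\mathcal Y_+$. By Lemma 4, no active pair ever idles $N$ times in a row. After $N$ slots every belief is therefore in $\mathcal B_N$, so the channel is $(N,N,1)$-returning.

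Take an optimal ensemble for the prior $\beta_1$, and let $U_i\le N-1$ count the consecutive idle slots ending at slot $i$. The belief in slot $i$ is $\beta_{U_{i-1}+1}$, and the action is an attempt exactly when $U_i=0$. By (2), the sum in (7) equals $V_n(\beta_1)$.

That sum depends only on the laws of $(U_{i-1},U_i,Y^i)$. These are unchanged if $U_i$ is drawn from its conditional law given $(U_{i-1},Y^{i-1})$. Conversely, (3) shows that no policy in (7) exceeds $V_n(\beta_1)$. Lemma 1(a) completes the proof. ∎

*Proof of Theorem 2(A).* If $\mathcal Y_+\ne\emptyset$, the first $N$ outputs lie in $\mathcal Y_+$ with probability at least $w^N$. Lemma 4 then places the posterior on $\mathcal B_N$. If $\mathcal Y_+=\emptyset$, an output in the support of $P_1$ shows that $X=1$ and leaves the posterior $\beta_1$. It has probability at least $r_0$. ∎

### B. Proof of Theorem 2(B)

Let $Y=X$ and $\bar\eta e^C<1$. A failed attempt sets the belief to $\beta_1$, although the decoder cannot tell it from an idle slot. We find a word of bounded length that no active pair can produce without a recent failed attempt.

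Let $\Gamma_x\beta$ be the law of $\min\{S-x+E,B\}$ for $S\sim\beta$, where $\beta(0)=0$ is required if $x=1$. Put
$$W_y^x(\beta)=-\ln R_y(x)-C+W_{yx}(\Gamma_x\beta).$$
Suppose an action sends $1$ with probability $p$, and let $\beta^x$ be the law of $S$ given $X=x$. The value of this action is
$$pW_y^1(\beta^1)+\bar pW_y^0(\beta^0)-H_2(p).\tag{15}$$

The next lemma, proved in Appendix B, improves on (4) for a rare component.

**Lemma 5.** *Let $\kappa=\eta^{B+1}$. There is a constant $M$ such that $|W_y|\le M$ at every word, and*
$$W_y(\bar\varepsilon\gamma+\varepsilon\gamma')\ge W_y(\gamma)-H_2(\bar\kappa\varepsilon)-M\varepsilon\tag{16}$$
*for all admissible $\gamma,\gamma'$ and $0\le\varepsilon\le1/2$.*

The maps $\Gamma_x$ are linear and have admissible images. Hence the functions $W_y^x$ are uniformly bounded and satisfy (16) on their whole domains.

**Lemma 6 (Step 1).** *There is a constant $0<\varepsilon_0<\bar\eta^B/2$ such that every optimal action has the following properties.*

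*(a) If $P(X=1)\le\varepsilon_0$, the action is idle.*

*(b) If $0<P(X=0)\le\varepsilon_0$, then $P(S\ge1|X=0)<\eta^B/2$.*

*Proof.* We use $H_2(\varepsilon)\ge\varepsilon\ln(1/\varepsilon)$, and $H_2(x)\le x\ln(1/\varepsilon)+\varepsilon$ for $x\le\varepsilon$.

(a) Let $\varepsilon=P(X=1)>0$. By (15), the action has value at most $W_y^0(\beta^0)-H_2(\varepsilon)+O(\varepsilon)$. By (16), idling has value at least $W_y^0(\beta^0)-H_2(\bar\kappa\varepsilon)-O(\varepsilon)$. Idling gains at least $\kappa\varepsilon\ln(1/\varepsilon)-O(\varepsilon)$, which is positive for small $\varepsilon$.

(b) Write $\varepsilon=P(X=0)=\beta(0)+\varepsilon_1$. The action has value at most $W_y^1(\beta^1)-H_2(\varepsilon)+O(\varepsilon)$. Under an attempt, the law of $S$ given $X=1$ is a mixture of $\beta^1$ with a component of weight
$$\tilde\varepsilon=\frac{\varepsilon_1}{1-\beta(0)}=\varepsilon_1+O(\varepsilon^2),\qquad\tilde\varepsilon\le\varepsilon.$$
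The attempt thus has value at least $W_y^1(\beta^1)-H_2(\beta(0))-H_2(\bar\kappa\tilde\varepsilon)-O(\varepsilon)$. It gains at least $\kappa\varepsilon_1\ln(1/\varepsilon)-O(\varepsilon)$. Optimality of the original action forces $\varepsilon_1/\varepsilon=O(1/\ln(1/\varepsilon))$. ∎

We now follow a run of zeros. Define
$$\Psi_m(\beta)=-\ln R(0^m)-mC+W_{0^m}(\beta),\qquad\psi_m=\Psi_m(\mathbf e_B).$$
By (5),
$$\Psi_m(\beta)\ge\Psi_{m+1}(\Gamma_0\beta),\quad\text{with equality if idling is optimal.}\tag{17}$$
In particular $\psi_m\le\psi_0\le M$, and so
$$R(0^m)\ge e^{-mC-2M}.\tag{18}$$

Let $\omega(x)=x(2M+\ln(e/x))$, which increases on $[0,1]$. Monotonicity and (4) give
$$\psi_m-\omega(1-\beta(B))\le\Psi_m(\beta)\le\psi_m.\tag{19}$$
Also $W_y^x(\beta^x)\le W_y^x(\mathbf e_B)\le W_y(\mathbf e_B)$. If an optimal action sends $1$ with probability $p$, then (15) gives
$$\Psi_m(\beta)\le\psi_m-H_2(p).\tag{20}$$

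After $k$ idle slots, $1-\beta(B)$ is at most $\tau_k=P(\mathrm{Bin}(k,\eta)<B)$. Since $\bar\eta^k\le\tau_k\le(k+1)^B\bar\eta^{k-B}$, there is a constant $c_1$ with
$$\omega(\tau_k)\le c_1(k+1)^{B+1}\bar\eta^k.\tag{21}$$

**Lemma 7 (Step 2).** *There are constants $m_0,k$ such that, for $m_0\le m\le n-k$, every pair active at $0^m$ either idles or attempts.*

*Proof.* We have $P(Y^m=0^m,S_m<B)\le\tau_m$. The event that $0^m$ is reached and the next action satisfies $B\notin a$ therefore has probability at least $R(0^{m+1})-\tau_m$.

By (18) and $\bar\eta e^C<1$, this is at least $R(0^{m+1})/2$ for all large $m$. Averaging shows that some active pair with $B\notin a$ has
$$1-\beta(B)\le\zeta_m:=2\tau_me^{(m+1)C+2M}.$$
The sequence $\zeta_m$ decays exponentially. This pair sends $1$ with probability at most $\zeta_m$, so for large $m$ it idles, by Lemma 6(a). Now (17) and (19) give
$$\psi_m-\psi_{m+1}\le\omega(\zeta_m).$$

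Consider any pair active at $0^m$, and let $p$ be its probability of sending $1$. Comparing (20) with the option of idling for $k$ slots gives
$$H_2(p)\le\omega(\tau_k)+\sum_{j\ge m}\omega(\zeta_j).$$
Choose $k$ and $m_*$ so that the right side is at most $H_2(\varepsilon_0)$ for $m\ge m_*$. From time $m_*$ on, each action on the run is then idle or has $P(X=0)\le\varepsilon_0$.

Suppose an action of the second kind outputs $0$. By Lemma 6(b), the battery was empty with conditional probability at least $1/2$. In each of the next $B$ slots on the run, $\beta(0)\ge\bar\eta^B/2>\varepsilon_0$, so the pair idles. Hence, from time $m_0=m_*+B$ on, every non-idle action is preceded by $B$ idle slots.

After $B$ idle slots, $\beta(s)\ge\eta^B\beta(0)$ for every $s$. If the action sent $0$ from a level $s\ge1$ of positive probability, we would have $P(S\ge1|X=0)\ge\eta^B/2$. Lemma 6(b) excludes this, so the action is an attempt. ∎

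All times used below are bounded by constants. We take the horizon large enough that at least $k$ slots remain after each of them.

We need one consequence of Lemma 7. Let $m\ge m_0$, and let $\mathcal E$ be an event of probability at least $\alpha$ that is determined by the pair, $S_0$ and $E^m$. Put $m'=m+\lceil r_0^{-1}\ln(2/\alpha)\rceil$.

**(F3)** With probability at least $\alpha/2$, the event $\mathcal E$ occurs and either $Y^m\ne0^m$ or the pair attempts at one of $0^m,\dots,0^{m'-1}$. This event is independent of the arrivals after slot $m$.

Indeed, on the rest of $\mathcal E$ the output is $0^{m'}$, which has probability at most $(1-r_0)^{m'}\le\alpha/2$. Independence holds because the time of the first such attempt is determined by the pair.

**Lemma 8 (Step 3).** *There is a constant $c_0>0$ and a word $u$, of length bounded by a constant, such that the battery is empty with probability at least $c_0$ given $u$.*

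*Proof.* Suppose $P(S_0\le s)\ge c$ for some $s\ge1$. Apply (F3) to the event that $S_0\le s$ and no energy arrives in the first $m_0$ slots. Require also that none arrives up to slot $m'$. Then either a $1$ has been sent or an attempt has failed, so
$$P(S_{m'}\le s-1)\ge c\bar\eta^{m'}/2.$$
The same bound holds conditionally on some word of length $m'$. The continuation after that word is again optimal, so the argument can be repeated. Start from $s=B$, $c=1$, and apply it $B$ times. ∎

Pass to the continuation after $u$, so that $P(S_0=0)\ge c_0$.

**Lemma 9 (Step 4).** *There is a constant $m_3$ such that every pair active at $0^{m_3}$ has attempted at some $0^m$ with $m_0\le m<m_3$.*

*Proof.* Let $r\ge m_0$ be an integer to be chosen. Apply (F3) to the event that $S_0=0$ and no energy arrives in the first $r$ slots. Requiring no arrivals for a further $O(r)$ slots, we find a time $m_1$ with $r\le m_1=O(r)$ such that an attempt fails at $0^{m_1}$ with probability at least $e^{-O(r)}$.

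Apply (F3) again, to this failure. Some active pair that failed at $0^{m_1}$ makes its next attempt at $0^{m_2}$, where $m_1<m_2=O(r)$. Its belief there is $\beta_d$ with $d=m_2-m_1$, and $\beta_d(0)=\bar\eta^d$.

Let $m_3>m_2$. This pair could have idled until time $m_3$, so (17), (19) and (20) give
$$\psi_{m_3}-\omega(\tau_{m_3-m_1})\le\psi_{m_2}-H_2(\bar\eta^d).$$
Suppose that another active pair idles from time $m_0$ until time $m_3$. Equality in (17), together with (19), gives
$$\psi_{m_2}-\omega(\tau_{m_2-m_0})\le\psi_{m_3}.$$
Add the two inequalities, divide by $\bar\eta^d$, and use (21):
$$\ln\frac1{\bar\eta}\le c_1(m_2+1)^{B+1}\bar\eta^{\,r-m_0}+c_1(m_3+1)^{B+1}\bar\eta^{\,m_3-m_2}.$$
Since $m_2=O(r)$, a large constant $r$ makes the first term less than half of the left side. A large constant $m_3$ then does the same for the second term. This is a contradiction, and Lemma 7 finishes the proof. ∎

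An attempt followed by the output $0$ has failed. By Lemmas 7 and 9, every pair active at $u0^{m_3}$ has therefore failed within the last $m_3$ slots and has idled since its last failure. The posterior is supported on $\mathcal B_{m_3}$. The word $u0^{m_3}$ has probability at least $r_0^{|u|+m_3}$, which proves Theorem 2(B). ∎

**Remark 1.** The bounded waiting time behind Theorem 1 depends on noise. Consider the noiseless channel with $B=1$ and $\eta>1/2$. If no active pair idled $N'$ times in a row, then $R(0^m)\le\bar\eta^{m-N'}$. For any fixed $N'$, this contradicts (18) once $m$ is large.

### C. Proof of Theorem 3 and Corollary 1

*1) Lower bound.* Extend $V_k$ homogeneously to finite measures on beliefs. By Lemma 1(b), the extension is superadditive. For a feasible point put $v_q(\beta)=\sum_av(q,\beta,a)$ and $\Sigma_k=\sum_qV_k(v_q)$.

Apply (3) at each node and split each resulting measure according to (9). By (F2), the discarded part has value at least its mass times $V_{k-1}(\beta_1)$. Collecting the root terms with (10) gives
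$$\Sigma_k\ge I(\beta,A;Y|Q)+\Sigma_{k-1}.$$
Thus $kI(\beta,A;Y|Q)\le\Sigma_k\le kC+K$ for all $k$, and $\underline C(J,m,n)\le C$.

*2) Rounding to the grid.* Let $\mu$ be a prior on $\mathcal B_J$ with cumulative sums $s_j$. For $\xi$ uniform on $[0,1)$, define $\pi\in\mathcal G$ by
$$\pi(\beta_j)=\frac{\lfloor ms_j+\xi\rfloor-\lfloor ms_{j-1}+\xi\rfloor}m.$$
Then $\mathbb E\pi=\mu$ and $\operatorname{Var}\pi(\beta_j)\le\mu(\beta_j)/m$. Bounding divergence by $\chi^2$ gives $I(\pi;\beta)=\mathbb ED(\pi\|\mu)\le J/m$. By Lemma 1(b),
$$\mathbb EV_k(\pi)\ge V_k(\mu)-J/m.\tag{22}$$

*3) Upper bound.* We construct a process of $T$ slots, starting at the root $\beta_1$. At a root $\pi$ with $k$ slots left, run an optimal ensemble for $V_k(\pi)$. At the first later time when the posterior is supported on $\mathcal B_J$, round it as above and restart at the resulting root. If this does not happen within $n$ slots, discard the posterior and restart at $\beta_1$.

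Continuations of optimal ensembles are optimal, so Definition 1 applies to successive blocks of $L$ slots. An excursion therefore ends in a discard with probability at most $(1-\rho)^{\lfloor n/L\rfloor}$.

Give each slot the reward $I(\beta,A;Y)$, conditioned on all earlier outputs and roots. By (3), the accumulated reward plus the remaining value is conserved in expectation within an excursion. A rounding loses at most $J/m$ by (22), and a discard loses at most $K$. There are at most $T$ excursions, so the expected reward per slot is at least
$$\frac{V_T(\beta_1)}T-\frac Jm-K(1-\rho)^{\lfloor n/L\rfloor}.$$

Let $v,z,h$ be the expected frequencies in this process. They satisfy (9)–(11) up to errors of $O(1/T)$ from the first and last slots. Their objective is at least the expected reward per slot, because conditioning reduces entropy and $H(Y|\beta,A)$ is linear in $v$. A limit point as $T\to\infty$ is feasible and proves (8). ∎

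*Proof of Corollary 1.* Take $J,L,\rho$ from Theorem 2. With $m=O(1/\epsilon)$ and $n=O(\log(1/\epsilon))$, the gap in (8) is at most $\epsilon/2$. The program has size $(m+1)^{2J}e^{O(n)}$, which is polynomial in $1/\epsilon$.

For rational parameters, the feasible set is a polytope whose coefficients have polynomial bit length. The concave objective can be evaluated to any precision in polynomial time. The ellipsoid method [16] therefore finds its maximum within $\epsilon/2$ in polynomial time. ∎

## VI. Conclusion

The capacity of a binary EH channel can be computed in time polynomial in $1/\epsilon$ even when the decoder never sees the battery reset. We proved this for fixed rational channels with a unit battery and feedback, and for fixed rational noiseless channels with any finite battery and $\bar\eta e^C<1$. With a unit battery and feedback, an auxiliary RV of explicit finite cardinality is exactly optimal whenever no output rules out the input $1$.

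The noiseless case with $B\ge2$ and $\bar\eta e^C\ge1$ remains open. There, waiting during a long run of zeros need not become cheap, and the proof of Lemma 7 fails. We cannot exclude an optimal strategy that keeps a unit in reserve throughout such a run. Noisy channels with larger batteries, and noisy channels without feedback, also remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The first two inequalities follow from (F2). Any prior can imitate an ensemble for $\mathbf e_0$, and a full battery can imitate every pair $(\beta,\sigma)$.

For the third, start empty and idle until the time $\tau$ at which the battery is full. Then run an optimal ensemble for $V_n(\mathbf e_B)$. Given $\tau$, the truncation loses at most $\tau\ln2$, and hiding $\tau$ from the decoder loses at most $H(\tau)$. Since $\tau$ is a sum of $B$ geometric RVs, the total loss is at most $B(\ln2+H_2(\eta))/\eta\le K$.

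By (3) and the first two inequalities, $V_n(\mathbf e_0)$ is superadditive in $n$ and $V_n(\mathbf e_B)$ is subadditive. Both grow at rate $C$. Hence $V_n(\mathbf e_0)\le nC\le V_n(\mathbf e_B)$, which gives the last claim.

(b) Whenever $\sigma$ is drawn given $(\beta,Z)$,
$$I(\beta,\sigma;Y^n)=I(Z;Y^n)+I(\beta,\sigma;Y^n|Z).$$
Using an optimal ensemble for each $\mu^Z$ gives the lower bound. Using an optimal ensemble for $\mu$, with $\sigma$ drawn given $\beta$ alone, gives the upper bound, since then $I(Z;Y^n)\le I(Z;\beta)$. ∎

*Proof of Lemma 2.* Let $y$ have positive probability and length $t$, and consider the optimal continuation after $y$. Moving probability from $(\beta,\sigma)$ to $(\beta,\sigma')$ changes the information at the rate
$$D(P_{\beta,\sigma'}\|R(\cdot|y))-D(P_{\beta,\sigma}\|R(\cdot|y)),$$
which may be $+\infty$. Every active strategy therefore attains $W_y$, as in [11, Th. 4.5.1]. Averaging gives
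$$\mathbb E_{\mu_y}W_y(\beta)=V_{n-t}(\mu_y)-(n-t)C\le K.$$

Convexity holds because $P_{\beta,\sigma}$ is linear in $\beta$. Monotonicity follows from (F2), and it implies $W_y(\beta_1)\le K$ because $\mu_y$ is admissible. The average divergence from any fixed law is at least the mutual information, so $W_y(\beta)\ge V_{n-t}(\beta)-(n-t)C\ge-K$.

For (4), the encoder privately draws the mixture component given its level and uses the best strategy for that component. Apply (F1) and (1). This proves (b).

An attempt from $\beta_1$ gives
$$K\ge W_y(\beta_1)\ge D(P_\eta\|R_y)-C-K.$$
Hence $P_\eta(y')\ln(1/R_y(y'))\le2K+C+\ln|\mathcal Y|$, which proves (a). By induction on the length, every word has positive probability. Finally, (5) is the chain rule for divergence, and a strategy attaining $W_y$ must begin with a maximizing action. ∎

## Appendix B: Proof of Lemma 5

*Boundedness.* Let $M^*=\max_yW_y(\mathbf e_B)$, which is finite by Lemma 2(a), and let $y$ attain it. If at most $B$ slots remain, then $M^*\le B\ln(1/r_0)$.

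Otherwise, take a maximizing strategy for $\mathbf e_B$. Let $Z$ be its next $B$ outputs and $S'$ the level after them. The chain rule and convexity give
$$M^*\le B\ln(1/r_0)+\mathbb EW_{yZ}(\mathbf e_{S'}).\tag{23}$$
With probability $\bar\eta^B$ no energy arrives in these slots. Then $Z$ is a fixed word $z$, and $S'$ is the number $s$ of zeros in $z$.

Now start from $\beta_1$ and attempt exactly at the ones of $z$. With probability $\kappa$, the initial unit is present and energy arrives in all $B$ slots. The output is then $z$ and the final level is at least $s$. Using (4), monotonicity and $W\ge-K$, we get
$$K\ge W_y(\beta_1)\ge-BC-K-\ln2+\kappa\big(W_{yz}(\mathbf e_s)+K\big).$$
Thus $W_{yz}(\mathbf e_s)\le M_1:=(2K+BC+\ln2)/\kappa$. Substituting into (23) gives
$$M^*\le B\ln(1/r_0)+\bar\eta^BM_1+(1-\bar\eta^B)M^*.$$
This bounds $M^*$ by a constant. Lemma 2(b) then bounds $|W_y|$.

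*Proof of (16).* For a law $P'$ on the remaining outputs, put $d(P')=D(P'\|R(\cdot|y))-(n-|y|)C$. Let $\sigma$ attain $W_y(\gamma)$, with output law $P$. Write
$$P=\bar\eta^BP_{\rm a}+(1-\bar\eta^B)P_{\rm b},$$
where $P_{\rm a}$ is the law given no arrival in the first $B$ slots. If fewer than $B$ slots remain, truncate all output laws below to the horizon.

Under $P_{\rm b}$, the law of the later outputs given the first $B$ lies in $\mathcal P_{\mathbf e_B}$. Hence $d(P_{\rm b})\le B\ln(1/r_0)+M^*$.

An encoder with belief $\gamma'$ can act as follows. By (F2), it may treat its battery as having law $\beta_1$. It draws a virtual level from $\gamma$ and runs $\sigma$ on a virtual battery. That battery receives nothing for $B$ slots and copies the real arrivals afterwards.

With probability $\kappa$, the real initial unit is present and energy arrives in each of the first $B$ slots. The imitation is then feasible during those slots. It remains feasible afterwards, because the virtual level is at most the number of zeros sent, while the real level is at least that number. On this event the output law is $P_{\rm a}$.

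As soon as the event fails, the encoder idles through slot $B$ and then imitates a maximizing strategy for $\mathbf e_0$. The resulting conditional law $P_{\rm c}$ satisfies $d(P_{\rm c})\ge-BC-K$.

From the mixture $\bar\varepsilon\gamma+\varepsilon\gamma'$, we can therefore generate
$$(1-\bar\kappa\varepsilon)\tilde P+\bar\kappa\varepsilon P_{\rm c},\qquad\tilde P=P+t(P_{\rm a}-P),\qquad t=\frac{\kappa\varepsilon}{1-\bar\kappa\varepsilon}\le\varepsilon.$$
We have $P=\bar\lambda\tilde P+\lambda P_{\rm b}$, where $\lambda/\bar\lambda=t(1-\bar\eta^B)/\bar\eta^B$. By convexity,
$$d(\tilde P)\ge d(P)-\frac\lambda{\bar\lambda}\big(d(P_{\rm b})-d(P)\big)\ge d(P)-O(\varepsilon).$$
Applying (1) to $\tilde P$ and $P_{\rm c}$ gives (16) for a sufficiently large constant $M$. ∎
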